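# Global minimizers of ℓ_p regularized noisy matrix completion and their computation by singular value half thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ℓ_p $(0\le p\le 1)$ regularized least squares problem for completing a $\mu$-incoherent $n\times n$ matrix of rank $r$ from random entries with Gaussian noise. Suppose that at least a constant times $n\max\{\mu r,\log n\}\log n$ entries are observed, and that the smallest nonzero singular value exceeds the spectral level of the noise by a factor of order $\sqrt{\mu r}+\log n$. For an explicit range of the regularization parameter, we prove that with high probability the problem has a unique global minimizer, and that its rank is $r$. At the lower end of this range, its error has the same order as that of an oracle estimator which knows the tangent space. For $p<1$, the two estimators agree to leading order as the signal-to-noise ratio grows. No condition number enters, and the sample size has optimal order when $\mu r\ge\log n$. For $0<p\le 1/2$, we also prove that the singular value half thresholding (SVHT) algorithm, started from the nuclear norm solution with suitable step and smoothing parameters, converges linearly to this global minimizer.

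**Keywords** Noisy matrix completion; ℓ_p regularization; global minimizer; oracle property; singular value half thresholding algorithm

**MSC(2010)** 90C26 · 90C46 · 15A83

## 1 Introduction

We consider the ℓ_p regularized matrix completion problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=\frac12\|\mathcal P_\Omega(X-M-Z)\|_F^2+\lambda\|X\|_p^p. \tag{1.1}$$

Here $M$ is an unknown matrix of rank $r$, the entries of $Z$ are independent $N(0,\varsigma^2)$, and $\mathcal P_\Omega$ keeps the entries in a random set $\Omega$ of density $q$. The penalty is $\|X\|_p^p=\sum_i\sigma_i^p(X)$, which means the rank when $p=0$.

Peng, Zhang and Yi [18] proposed the SVHT algorithm for problems of this kind. For $p\le1/2$ they showed that its accumulation points are stationary, and similar results hold for other reweighted methods [15]. Their experiments suggest much more, namely that the algorithm finds an accurate estimate of $M$. Stationarity does not explain this, since $X=0$ is a local minimizer for every $p<1$. Two questions therefore arise. Is the global minimizer of (1.1) a good estimator? Does SVHT find it?

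Recovery results for $p<1$ usually assume a restricted isometry property [16], which entry sampling lacks. Rohde and Tsybakov [20] bound the prediction error of Schatten-$p$ estimators. Gui, Han and Gu [11] prove an oracle property for penalties of bounded curvature, which excludes $t^p$.

More is known for $p=1$. We describe the square case. Without noise, Hariri [12] and Yan et al. [23] recently showed that $O(\mu rn\log n)$ entries suffice, matching the lower bound of [6]. With noise, the error bound of [5] loses a power of the dimension, and those of [14,17] do not vanish with $\varsigma$. The closest result to ours is due to Chen, Chi, Fan, Ma and Yan [7]. They obtain the optimal error when $r$ and the condition number $\kappa$ of $M$ are bounded. Their general theorem allows sub-Gaussian noise and requires

$$n^2q\gtrsim\kappa^4\mu^2r^2n\log^3n,\qquad \sigma_r(M)\gtrsim\kappa^2\sqrt{\mu r\log n}\cdot\varsigma\sqrt{n/q}.$$

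We answer both questions under the conditions

$$n^2q\gtrsim n\max\{\mu r,\log n\}\log n,\qquad \sigma_r(M)\gtrsim(\sqrt{\mu r}+\log n)\,\varsigma\sqrt{n/q}, \tag{1.2}$$

with an explicit choice of $\lambda$. For each $p\in[0,1]$, Theorem 3.3 shows that with high probability (1.1) has a unique global minimizer, of rank $r$ and with Frobenius error $O(\varsigma\sqrt{nr/q})$. The minimization is over all matrices, with no constraint on their rank, coherence or entries. Even for $p=1$, this reduces the dependence of the sample size on $r$ from quadratic to linear and removes $\kappa$. For $0<p\le1/2$, Theorem 4.1 shows that SVHT, started from the solution for $p=1$ with suitable parameters, converges linearly to the global minimizer.

The main difficulty is that a competitor may have very large unobserved entries, for which a concave penalty charges little. We write the penalty as a mixture of simple penalties, one for each scale, and shrink the large rows and columns of the error separately at each scale. A uniform sampling inequality then shows that the gain exceeds the cost of shrinking.

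Several ideas come from earlier work. As in [7], we construct a stationary point by a leave-one-out analysis of a descent started at $M$. We use a moment bound from [12]. Our sampling inequality counts level sets as in [13], and uses one potential to pay for approximations at all accuracies, as in the entropic descent of [4]. The shrinking step is related to the reweighting in [8]. Starting a folded concave method from a convex solution follows [9].

The rest of the paper is arranged as follows. Section 2 contains the assumptions and the sampling inequalities. Section 3 identifies the global minimizer. Section 4 analyzes SVHT, and Section 5 concludes.

## 2 Preliminaries

Let $n\le m$ and $N=m+n$. A *line* is a row or a column. We write $\|A\|$ and $\|A\|_*$ for the spectral and nuclear norms, $\|A\|_{rc}$ for the largest Euclidean norm of a line, and $A^+$ for the pseudoinverse. Put

$$\mathcal R=q^{-1}\mathcal P_\Omega,\qquad\|A\|_\Omega=q^{-1/2}\|\mathcal P_\Omega A\|_F.$$

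Let $P_X,Q_X$ be the orthogonal projections onto the column and row spaces of $X$, and let

$$\mathcal T_X^\perp A=P_X^\perp AQ_X^\perp,\qquad \mathcal T_X=I-\mathcal T_X^\perp.$$

We omit the subscript when $X=M$. The tangent space $T$ is the range of $\mathcal T$. On $T$, define $\mathcal A=\mathcal T\mathcal R|_T$ and $\Delta=I-\mathcal A$. Finally, $\sigma_r$ means $\sigma_r(M)$.

**Assumption 2.1** *The fixed matrix $M$ has rank $r\ge1$ and a compact SVD $U\Sigma V^\top$ with $\|U^\top e_i\|^2\le\mu r/m$ and $\|V^\top e_j\|^2\le\mu r/n$ for all $i,j$. Each position belongs to $\Omega$ with probability $q$, independently of the others and of $Z$. For a parameter $\gamma>0$, set*

$$\alpha=\max\Big\{\frac{\mu r}{n},\frac{\log N}{m}\Big\},\quad \omega=\sqrt{m\alpha}+\log N,\quad\nu=\varsigma\sqrt{\frac mq},\quad\tau_0=C_0\omega\gamma,$$

*where $C_0$ is a sufficiently large absolute constant. We assume*

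$$C_0\alpha\log N\le q\le1,\qquad\gamma\ge C_0\nu,\qquad\sigma_r\ge4\tau_0. \tag{2.1}$$

From now on, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $C_0\to\infty$, all other named constants being fixed. The constant $C_0$ is chosen last. Thus $\alpha\log N/q$, $\nu/\gamma$, $\omega\gamma/\sigma_r$ and $1/N$ are all $o(1)$. Note also that $r\le m\alpha$.

**Definition 2.2** *A penalty $g:[0,\infty)\to[0,\infty)$ is admissible if it is concave and nondecreasing, has a convex derivative on $(0,\infty)$, and satisfies $g(0)=0$ and $g(\tau_0)=\gamma\tau_0$.*

A jump at zero is allowed. By concavity, $0\le g'\le\gamma$ on $[\tau_0,\infty)$. We treat the problem

$$\min_X\ G(X)=\frac12\|X-M-Z\|_\Omega^2+\sum_ig(\sigma_i(X)). \tag{2.2}$$

For $p\in[0,1]$, the penalty $g(t)=\gamma\tau_0^{1-p}t^p$ is admissible, and then $F=qG$ with

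$$\lambda=q\gamma\tau_0^{1-p}. \tag{2.3}$$

For $X$ with compact SVD $U_X\Sigma_XV_X^\top$, put

$$Y(X)=\mathcal R(M+Z-X),\quad S_g(X)=U_Xg'(\Sigma_X)V_X^\top,\quad\mathcal V_g(X)=\mathcal T_XY(X)-S_g(X).$$

Thus $\mathcal V_g$ is the negative gradient of $G$ on the manifold of matrices of rank $r$. The oracle estimator of [5] is the least squares fit over $T$, that is,

$$X^{\rm or}=M+\mathcal A^{-1}\mathcal T\mathcal RZ.$$

Let $\Pi_i$ be the coordinate projection of $\mathbb R^n$ onto the observed positions of row $i$, and let $z_i=(\mathcal RZ)^\top e_i$. Every statement below about rows is also meant for columns, with the same proof.

**Lemma 2.3** *There is an event $\mathcal E$ of probability $1-O(N^{-3})$ on which the following statements hold.*

(i) *The operator $\Delta$ has norm at most $1/16$ on $(T,\|\cdot\|_F)$.*

(ii) *Each line has at most $2qm$ observed entries, $\frac q2I\preceq V^\top\Pi_iV\preceq2qI$, and $\|Qz_i\|\lesssim\sqrt\alpha\,\nu$. Also $\|\mathcal RZ\|\lesssim\nu$.*

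(iii) *For admissible $g$, the matrices $S=S_g(M)$ and $W=\mathcal T\mathcal RZ$ satisfy $\|\mathcal R\mathcal A^{-1}S-S\|\le\gamma/7$ and, for all $j\ge0$,*

$$\|\Delta^jS\|+\|\mathcal R\Delta^jS\|\lesssim8^{-j}\gamma,\qquad\|\Delta^jW\|+\|\mathcal R\Delta^jW\|\lesssim8^{-j}\nu.$$

(iv) *For a unit vector $x$, obtain $x^\flat$ by setting to zero the coordinates with $x_i^2>q/\log N$. For all unit vectors $x,y$ and all $A,A'$ supported on $\Omega$,*

$$|x^\top Ay-(x^\flat)^\top A'y^\flat|\lesssim\sqrt q\,\|A-A'\|_F+\sqrt{\log N}\,\|A\|_{rc}.$$

*Proof* We use two results of Hariri [12, Theorem 2.1 and its proof in Appendix B.2], valid for $q\ge2^{38}\mu r\log N/n$. First, (i) fails with probability at most $N^{-3}/2$. Second, for each $1\le j\le\log_4N$ there is an integer $k\ge1$ such that

$$\mathbb E\|(\mathcal R-I)\Delta^{j-1}(UV^\top)\|^{2k}\le N^{-9}16^{-2kj}. \tag{2.4}$$

The first two claims of (ii) are scalar and matrix Chernoff bounds [21]. Given these, $V^\top z_i$ is Gaussian with covariance at most $2\varsigma^2q^{-1}I_r$. Its norm is therefore $O(\varsigma\sqrt{(r+\log N)/q})$ with the required probability. If every line has at most $d$ observed entries, then $\mathbb E_Z\|\mathcal P_\Omega Z\|\lesssim\varsigma(\sqrt d+\sqrt{\log N})$ by [2]. Gaussian concentration completes (ii).

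The diagonal of $g'(\Sigma)$ is nondecreasing and lies in $[0,\gamma]$. Hence $S$ is a nonnegative combination, of total weight at most $\gamma$, of the $r$ matrices $U\mathrm{Diag}(-I_l,I_{r-l})V^\top$, $0\le l<r$. Applying (2.4) and Markov's inequality to each gives

$$\|(\mathcal R-I)\Delta^{j-1}S\|\le8^{-j}\gamma\qquad(1\le j\le\log_4N).$$

This also holds for larger $j$, because (i) bounds the left side by $3\gamma\sqrt{r/q}\,16^{1-j}$ and $r/q\le N/C_0$. The claims about $S$ now follow from

$$\Delta^jS=-\mathcal T(\mathcal R-I)\Delta^{j-1}S,\qquad \mathcal R\mathcal A^{-1}S-S=\mathcal T^\perp\sum_{j\ge1}(\mathcal R-I)\Delta^{j-1}S.$$

Given $\Omega$, the covariance of $16^j\Delta^jW$ is at most $2\varsigma^2q^{-1}I$, and that of $16^j\mathcal R\Delta^jW$ is at most that of $2\mathcal RZ$. By Anderson's inequality [1], domination of Gaussian covariances implies domination of the tails of every norm. Gaussian concentration and a union bound over $j$ give the claims about $W$.

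For (iv), the Chernoff bound and a union bound give

$$|\Omega\cap(I\times J)|\le2q|I||J|+5(|I|+|J|)\log N\quad\text{for all } I,J.$$

Put $a_i=x_i^2$, $b_j=y_j^2$, $c=q/\log N$, $I_t=\{i:a_i>t\}$ and $J_t=\{j:b_j>t\}$. Then

$$\sum_{(i,j)\in\Omega,\ a_i\ge b_j}b_j\min\{a_i,c\}\le\int_0^\infty\!\!\int_0^c|\Omega\cap(I_{\max\{s,t\}}\times J_t)|\,ds\,dt\le12q,$$

and symmetrically for $a_i<b_j$. We split the observed pairs into light and heavy ones, in the manner of [10]. The pairs with $a_i,b_j\le c$ satisfy $\sum a_ib_j\lesssim q$, and the others satisfy $\sum\min\{a_i,b_j\}\lesssim\log N$. Apply the Cauchy–Schwarz inequality to each group, using $\sum A_{ij}^2\max\{a_i,b_j\}\le2\|A\|_{rc}^2$ for the second. □

For a fixed constant $K$, define

$$\mathcal N_K=\{X:\ \mathrm{rank}X=r,\ \|X-M\|\le K\gamma,\ \|X-M\|_{rc}\le K\sqrt\alpha\,\gamma\}.$$

**Lemma 2.4** *Let $X,X'$ have rank $r$, with $r$-th singular values at least $\sigma_r/2$, and let $D=X-X'$. Then, for every matrix $A$ and admissible $g$,*

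$$\mathcal T_X^\perp D=-P_X^\perp D(X')^+DQ_X^\perp, \tag{2.5}$$

$$\|(\mathcal T_X-\mathcal T_{X'})A\|_F\lesssim\frac{\|A\|\|D\|_F}{\sigma_r},\qquad\|S_g(X)-S_g(X')\|_F\lesssim\frac{\gamma\|D\|_F}{\sigma_r}. \tag{2.6}$$

*If $\mathcal E$ holds and $X,X'\in\mathcal N_K$, then the following statements also hold.*

(i) *The lines of $P_X-P$ and $Q_X-Q$ have norm $o(1)/\sqrt m$. Those of $P_X$ and $Q_X$ have norm at most $2\sqrt\alpha$.*

(ii) *$\frac12\sqrt q\|w\|\le\|\Pi_iw\|\le2\sqrt q\|w\|$ for $w$ in the range of $Q_X$.*

(iii) *$\frac34\|A\|_F\le\|A\|_\Omega\le\frac54\|A\|_F$ whenever $P_{X'}^\perp AQ_X^\perp=0$. This covers $A=D$ and, taking $X'=X$, the range of $\mathcal T_X$.*

(iv) *If $\|Y\|,\|Y'\|\le K\gamma$, then*

$$\langle\mathcal T_XY-S_g(X)-\mathcal T_{X'}Y'+S_g(X'),D\rangle\le\langle Y-Y',D\rangle+o(1)\|D\|_F^2.$$

*Moreover, if $\|Y(X)\|,\|Y(X')\|\le K\gamma$, then*

$$\langle\mathcal V_g(X)-\mathcal V_g(X'),D\rangle\le-\tfrac12\|D\|_F^2,\qquad\|\mathcal V_g(X)-\mathcal V_g(X')\|_F\le2\|D\|_F. \tag{2.7}$$

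*Proof* Identity (2.5) follows from $X'=X'(X')^+X'$. The first bound in (2.6) follows from $\|P_X-P_{X'}\|_F=\sqrt2\|P_X^\perp D(X')^+\|_F$ and its analogue for $Q_X$.

By convexity, $g'$ is $(4\gamma/\sigma_r)$-Lipschitz on $[\sigma_r/2,\infty)$. Extend it to an odd function on $\mathbb R$ that is linear on $[-\sigma_r/2,\sigma_r/2]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm [3]. Applying this to the symmetric dilations of $X$ and $X'$ gives the second bound.

With $H=X-M$, statement (i) follows from

$$(P_X-P)e_i=(X^+)^\top H^\top P^\perp e_i+P_X^\perp HM^+Pe_i,$$

whose norm is at most $5K\sqrt\alpha\,\gamma/\sigma_r$. Since a line has at most $2qm$ observed entries, we get $\|\Pi_i(Q_X-Q)\|=o(1)\sqrt q$, which proves (ii).

For (iii), write $A=A_1Q_X+P_{X'}A_2$ with $A_1=AQ_X$ and $A_2=AQ_X^\perp$. By (i) and the bound on the number of observed entries, $A$ differs from $A_1Q+PA_2\in T$ by $o(1)\|A\|_F$ in both norms. Now use Lemma 2.3(i).

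Finally, (2.5) gives $\|\mathcal T_X^\perp D\|_*,\|\mathcal T_{X'}^\perp D\|_*\le2\|D\|_F^2/\sigma_r$. Together with (2.6), this proves the first inequality of (iv). Then (2.7) follows from (iii), (2.6) and $Y(X)-Y(X')=-\mathcal RD$. □

The next two lemmas concern matrices of arbitrary rank. Put $\beta=q/(C_1\log N)$, where the constant $C_1$ will be fixed in Lemma 2.6. We take $C_0\ge4C_1$, so that $\beta\ge4\alpha$.

**Lemma 2.5** *On $\mathcal E$, outside an event of probability $N^{-3}$, the following holds for all $X\in\mathcal N_K$, all $z>0$ and all decompositions $H=E+AQ_X+P_XB$. Let $\chi(t)=\min\{t,t^2/z^2\}$ and*

$$\mathcal C=\|E\|_*+\sum_i\chi(\sqrt\beta\|A^\top e_i\|)+\sum_j\chi(\sqrt\beta\|Be_j\|).$$

*If $z^2\le\mathcal C$ and $\|W\|_{rc}\le\sqrt\beta$, then*

$$\langle W,H\rangle^2\lesssim\Big(\frac{z^2\|W\|_F^2}{\beta}+\mathcal C\Big)\Big(\frac{\beta\|H\|_\Omega^2}{z^2}+\frac{\mathcal C}{C_1}\Big), \tag{2.8}$$

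*with an implied constant independent of $C_1$.*

*Proof* *Step 1: weights.* Scaling $H$ and $z^2$ together, assume $\mathcal C=1$. Write $E_{ij}=\langle a_i,b_j\rangle$ with $\sum\|a_i\|^2=\sum\|b_j\|^2=\|E\|_*$. Let $\mathcal D=\{2^{-l}:0\le l\le\lceil\log_2N\rceil\}$ and $t_i=\sqrt\beta\|A^\top e_i\|$.

Give row $i$ the least weight $x_i\in\mathcal D$ such that $x_i\ge\|a_i\|$, and such that $x_i^2\ge t_i$ if $t_i>z^2$. Define column weights $y_j$ likewise. Let $\bar z$ be the least element of $\mathcal D$ with $\bar z\ge z$, and put

$$\bar x_i=\max\{x_i,\bar z\},\qquad\bar y_j=\max\{y_j,\bar z\},\qquad\rho_{ij}=\max\{\bar x_i,\bar y_j\}.$$

Then $\sum x_i^2+\sum y_j^2\le9$, $t_i\le\bar x_i^2$ and $t_i^2/\bar x_i^2\le\chi(t_i)$. Set $H^\circ=E+AQ+PB$ and $h_{ij}=H^\circ_{ij}/\rho_{ij}$. Then $|h_{ij}|\le3\rho_{ij}\le3$.

*Step 2: approximation.* With independent uniform signs $\xi_i,\zeta_j$, define

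$$\begin{aligned}\Psi(\Lambda)={}&\sum_{s\in\mathcal D}s^2\log\mathbb E_{\xi,\zeta}\exp\Big(\frac2{s^2}\sum_{\min\{x_i,y_j\}=s}x_iy_j\Lambda_{ij}\xi_i\zeta_j\Big)\\&+\sum_i\frac{\bar x_i^2}{2\beta}\|Q\Lambda^\top e_i\|^2+\sum_j\frac{\bar y_j^2}{2\beta}\|P\Lambda e_j\|^2.\end{aligned}$$

We have $\Psi(0)=0$ and $\partial^2\Psi/\partial\Lambda_{ij}^2\le6\rho_{ij}^2$.

Grothendieck's inequality [19] states that $\sum c_{ij}\langle u_i,v_j\rangle\le2\max_{\xi,\zeta}\sum c_{ij}\xi_i\zeta_j$ for vectors of norm at most one. Let $n_s$ be the number of lines of weight at least $s$. The term of $\Psi$ indexed by $s$ involves at most $n_s$ signs, so it is at least

$$\sum_{\min\{x_i,y_j\}=s}E_{ij}\Lambda_{ij}-s^2n_s\log2.$$

We have $\sum s^2n_s\le12$. Young's inequality for the two quadratic terms therefore gives

$$\langle H^\circ,\Lambda\rangle-\Psi(\Lambda)\le12\log2+\tfrac12\le9\quad\text{for all }\Lambda. \tag{2.9}$$

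Start from $\Lambda=0$ and run phases $l=1,2,\dots$. In phase $l$, while some position satisfies $|H^\circ_{ij}-\partial_{ij}\Psi(\Lambda)|>2^{-l}\rho_{ij}$, add $\pm2^{-l}/(6\rho_{ij})$ to $\Lambda_{ij}$, with the sign of this difference. Each step increases the left side of (2.9) by at least $4^{-l}/12$. Hence the numbers $k_l$ of steps satisfy $\sum_l4^{-l}k_l\le108$.

Let $\Lambda_l$ be the result of phase $l$, and let

$$\Gamma_l=\{(i,j):|\partial_{ij}\Psi(\Lambda_l)|>2^{1-l}\max\{\rho_{ij},2^{-l}\}\}.$$

Using $|h_{ij}|\le3\rho_{ij}$, we obtain

$$\{|h_{ij}|>3\cdot2^{-l}\}\subset\Gamma_l\subset\{|h_{ij}|>2^{-l}\}. \tag{2.10}$$

*Step 3: counting.* Form a word that lists $\bar z$, the steps $(i,j,\pm,x_i,y_j)$ up to phase $l$, a separator after each phase, and the lines of weight greater than $2^{-l}$ with their weights.

This word determines $\Gamma_l$. Indeed, at $(i,j)$ the row term of $\nabla\Psi(\Lambda_l)$ vanishes unless row $i$ occurs in a step, and likewise for the column term. By sign symmetry, the remaining term vanishes unless both lines occur. So no unlisted weight is needed.

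The alphabet has at most $N^4$ symbols, and the lengths $L_l$ of the words satisfy $\sum_l4^{-l}L_l\lesssim1$. For a fixed set $\Gamma$, the probability that $|\Gamma\cap\Omega|<q|\Gamma|/2-t$ is at most $e^{-t}$. A union bound over all words shows that, with probability at least $1-N^{-3}$, we always have

$$q|\Gamma_l|\le2|\Gamma_l\cap\Omega|+16L_l\log N.$$

Multiplying by $4^{-l}$, summing over $l$ and using (2.10) yields

$$\sum_{i,j}h_{ij}^2\lesssim\frac1q\sum_{(i,j)\in\Omega}h_{ij}^2+\frac1{C_1\beta}.$$

*Step 4: conclusion.* By Lemmas 2.3(ii) and 2.4(i),

$$\sum_{i,j}\Big(1+\frac{1_{(i,j)\in\Omega}}q\Big)\frac{(H-H^\circ)_{ij}^2}{\rho_{ij}^2}\le o(1)\Big(\sum_i\frac{\|A^\top e_i\|^2}{\bar x_i^2}+\sum_j\frac{\|Be_j\|^2}{\bar y_j^2}\Big)\le\frac1{C_1\beta}.$$

Thus $\sum H_{ij}^2/\rho_{ij}^2\lesssim\|H\|_\Omega^2/z^2+1/(C_1\beta)$. Also $\sum W_{ij}^2\rho_{ij}^2\le4z^2\|W\|_F^2+9\beta$. The Cauchy–Schwarz inequality gives (2.8). □

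**Lemma 2.6** *For each $\theta>0$ one can choose $C_1$ so that, on the event of Lemma 2.5, the following statements hold for all $X\in\mathcal N_K$.*

(i) *If $\mathcal P_\Omega H=0$, then $\|P_XHQ_X\|_*\le\theta\|\mathcal T_X^\perp H\|_*$.*

(ii) *If $\tau>0$ and $\|H\|_{rc}\le\sqrt\beta\,\tau$, then $\|H\|_F^2\le\theta\tau\|\mathcal T_X^\perp H\|_*+C_1\|H\|_\Omega^2$.*

*Proof* Put $e=\|\mathcal T_X^\perp H\|_*$.

For (i), let $b=\max\{\langle W,H\rangle:\|W\|_{rc}\le\sqrt\beta\}$. Lemma 2.4(i) gives $\|P_XHQ_X\|_*\le b$. By norm duality, $H=A+B$ with $\sqrt\beta(\sum\|A^\top e_i\|+\sum\|Be_j\|)=b$. Then $H=E+AQ_X+P_XB$, where

$$E=\mathcal T_X^\perp H+P_XAQ_X^\perp+P_X^\perp BQ_X.$$

Expanding $A$ by rows and $B$ by columns gives $\|E\|_*\le e+b$, so $\mathcal C\le e+2b$. Letting $z\to0$ in (2.8), we obtain $b\lesssim(e+2b)/\sqrt{C_1}$. This proves (i) for large $C_1$.

For (ii), assume $\tau=1$. If $e\le\beta$, Lemma 2.4(iii) gives

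$$\|H\|_F^2\lesssim\|H\|_\Omega^2+e^2/q\le\|H\|_\Omega^2+e/C_1.$$

Otherwise apply (2.8) with $z^2=\beta$, $W=H$, $E=\mathcal T_X^\perp H$, $A=HQ_X$ and $B=P_XHQ_X^\perp$. Here $z^2\le\mathcal C\le e+\|H\|_F^2$. Taking square roots and using Young's inequality, we get

$$\|H\|_F^2\lesssim\sqrt{C_1}\,\|H\|_\Omega^2+(e+\|H\|_F^2)/\sqrt{C_1}.$$

In both cases (ii) follows for large $C_1$. □

## 3 The global minimizer of problem (1.1)

### 3.1 Construction of a stationary point

Fix an admissible $g$ and put $t_0=2\log N$. Let $g_t(x)=\gamma x$ for $t<t_0$ and $g_t=g$ for $t\ge t_0$. On the manifold of matrices of rank $r$, consider the flow

$$\dot X(t)=\mathcal V_{g_t}(X(t)),\qquad X(0)=M. \tag{3.1}$$

The flow is only a device for the proofs. Its first phase will be needed in Section 4.

**Lemma 3.1** *There is an absolute constant $K$ with the following property. With probability $1-O(N^{-3})$, the event $\mathcal E$ holds and the flow exists for all $t$, with $X(t)\in\mathcal N_K$ and $\|Y(X(t))\|\le K\gamma$. On this event it converges to some $X^*\in\mathcal N_K$, and*

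$$\|X(t)-X^*\|_F+\|\dot X(t)\|_F\lesssim\sqrt r\,\gamma e^{-(t-t_0)/2}\qquad(t\ge t_0), \tag{3.2}$$

$$\mathcal T_{X^*}Y(X^*)=S_g(X^*),\qquad\|\mathcal T_{X^*}^\perp Y(X^*)\|\le\gamma/4, \tag{3.3}$$

$$\|X^*-X^{\rm or}+\mathcal A^{-1}S_g(M)\|_F\lesssim\omega\gamma^2/\sigma_r. \tag{3.4}$$

*If $g(x)=\gamma x$, then (3.2) also holds with $0$ in place of $t_0$.*

*Proof* Write $H=X(t)-M$ and $Y=Y(X(t))$. We will choose absolute constants $1\le K_1\le K_2\le K_3=K$, in this order. In Steps 1–4, implied constants do not depend on them. On $\mathcal E$, let $t_*\in(0,\infty]$ be the first time at which one of the following inequalities, or a column analogue, becomes an equality:

$$\|H\|\le K_1\gamma,\qquad\|Y\|\le K_1\gamma, \tag{3.5}$$

$$\|H\Pi_i\|\le K_2\sqrt q\,\gamma,\qquad\|Hz_i\|\le\sqrt\alpha\,\gamma^2, \tag{3.6}$$

$$\|H\|_{rc}\le K_3\sqrt\alpha\,\gamma. \tag{3.7}$$

Up to time $t_*$ the flow stays in a compact part of the manifold, and its speed is $O(K_1\sqrt r\gamma)$. Applying (2.7) to the flow and its time shifts shows that the speed decays at rate $1/2$ in each phase. Hence the path up to $t_*$ has length $O(K_1\sqrt r\gamma)$.

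*Step 1: equality does not occur in (3.7).* Let $h_i=H^\top e_i$ and $y_i=Y^\top e_i=z_i-\Pi_ih_i/q$. Write $h_i=w+v$, where

$$w=Q_Xh_i,\qquad v=-Q_X^\perp M^\top e_i=Q_X^\perp H^\top Pe_i.$$

By (3.5), (3.6) and Lemma 2.4(ii), we have $\|v\|\le K_1\sqrt\alpha\gamma$ and $\|\Pi_iv\|\lesssim K_2\sqrt{q\alpha}\gamma$. Moreover $Q_Xz_i=X^+Hz_i+X^+MQz_i$ and $\|X^+M\|\le2$, so $\|Q_Xz_i\|\lesssim\sqrt\alpha\gamma$. Consequently,

$$\|\Pi_ih_i\|\lesssim K_3\sqrt{q\alpha}\,\gamma,\qquad\|Q_Xy_i\|\lesssim K_3\sqrt\alpha\,\gamma. \tag{3.8}$$

From $\dot h_i=Q_Xy_i+Q_X^\perp Y^\top P_Xe_i-S_{g_t}(X)^\top e_i$, we get

$$\langle h_i,\dot h_i\rangle\le-\tfrac14(\|h_i\|^2-\|v\|^2)+O(K_2\sqrt\alpha\,\gamma)\|h_i\|.$$

If $K_3$ is a large multiple of $K_2$, this is negative when $\|h_i\|=K_3\sqrt\alpha\gamma$.

*Step 2: equality does not occur in (3.5).* Let $H_1(t)\in T$ solve

$$\dot H_1=-\mathcal AH_1+\mathcal T\mathcal RZ-S_{g_t}(M),\qquad H_1(0)=0.$$

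The expansion $e^{-t\mathcal A}=e^{-t}\sum_jt^j\Delta^j/j!$ and Lemma 2.3(iii) give $\|H_1\|+\|\mathcal RH_1\|\lesssim\gamma$.

By (2.5), $E:=\mathcal T^\perp H=P^\perp HX^+HQ^\perp$. Thus $\|E\|_F\lesssim K_1^2\sqrt r\gamma^2/\sigma_r$, and

$$\|e_i^\top E\Pi_i\|\le\|e_i^\top P^\perp H\|\,\|X^+\|\,\|HQ^\perp\Pi_i\|\lesssim K_3^2\sqrt{q\alpha}\,\gamma^2/\sigma_r.$$

Summing over the rows gives $\|E\|_\Omega\lesssim K_3^2\omega\gamma^2/\sigma_r$. The matrix $H_2=\mathcal TH-H_1$ satisfies

$$\dot H_2=-\mathcal AH_2-\mathcal T\mathcal RE+\mathcal T(\mathcal T_X-\mathcal T)Y-\mathcal T(S_{g_t}(X)-S_{g_t}(M)).$$

Lemma 2.3(i) gives $\mathcal A\succeq\frac{15}{16}I$ and $\|\mathcal T\mathcal RE\|_F\lesssim\|E\|_\Omega$. Using (2.6) for the last two terms, we conclude that

$$\|H-H_1\|_F+\|H-H_1\|_\Omega\lesssim K_3^2\omega\gamma^2/\sigma_r=o(1)\gamma. \tag{3.9}$$

Now Lemma 2.3(iv) and (3.8) give, for all unit vectors $x,y$,

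$$|x^\top(\mathcal RH)y-(x^\flat)^\top(\mathcal RH_1)y^\flat|=o(1)\gamma. \tag{3.10}$$

Therefore $\|H\|+\|Y\|\lesssim\gamma$, and it suffices to take $K_1$ large.

*Step 3: resampling one row.* Replace the sampling pattern and the noise in row $i$ by independent copies, and mark the resulting objects with a prime. Suppose that $\mathcal E$ and $\mathcal E'$ hold and $t\le\min\{t_*,t_*'\}$. Put $D=X-X'$ and $d=D^\top e_i$. Then

$$\langle Y-Y',D\rangle=-\|D\|_\Omega^2+\|\Pi_id\|^2/q+\langle y_i-y_i',d\rangle.$$

We have $\|d\|\le2K_3\sqrt\alpha\gamma$ and $\|Q_X^\perp d\|=\|Q_X^\perp D^\top P_{X'}e_i\|\le2\sqrt\alpha\|D\|_F$. The same bound holds for $Q_{X'}^\perp d$. Hence Lemma 2.4(ii) and (3.8) give

$$\|\Pi_id\|^2/q+|\langle y_i-y_i',d\rangle|\lesssim K_3^2\alpha\gamma^2+K_1\sqrt\alpha\,\gamma\|D\|_F+o(1)\|D\|_F^2.$$

By Lemma 2.4(iii) and (iv),

$$\frac{d}{dt}\|D\|_F^2\le-\frac12\|D\|_F^2+O(K_3^2\alpha\gamma^2).$$

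Since $D(0)=0$, it follows that

$$\|H(t)-H'(t)\|_F\lesssim K_3\sqrt\alpha\,\gamma. \tag{3.11}$$

*Step 4: equality in (3.6) is unlikely.* On $\mathcal E'$, choose points equally spaced in arc length on the path of $H'$ up to $t_*'$, forming a $\sqrt\alpha\gamma$-net. This takes $O(K_1\sqrt m)$ points, and they are independent of $(\Pi_i,z_i)$. Each point $\widehat H$ has rank at most $2r$, norm at most $K_1\gamma$, and columns of norm at most $K_3\sqrt\alpha\gamma$.

Apply the matrix Chernoff bound to $\Pi_i$, and then Gaussian concentration to the noise. Outside an event of probability $N^{-18}$, all points of the net satisfy

$$\|\widehat H\Pi_i\|^2\lesssim(K_1^2q+K_3^2\alpha\log N)\gamma^2\lesssim K_1^2q\gamma^2,$$

$$\|\widehat Hz_i\|\lesssim\frac\varsigma q\|\widehat H\Pi_i\|\sqrt{r+\log N}\lesssim K_1\sqrt\alpha\,\gamma\nu.$$

Take $K_2$ to be a large multiple of $K_1$. By (3.11) and $\|z_i\|\lesssim\nu$, both inequalities (3.6) for row $i$ are then strict up to time $\min\{t_*,t_*'\}$.

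Let $\mathcal B_i$ be the event that $\mathcal E$ holds, $t_*<\infty$, and equality occurs at $t_*$ in (3.6) for row $i$. We have shown that $\mathbb P(\mathcal B_i\cap\mathcal B_i'\cap\{t_*\le t_*'\})\le N^{-18}$. Given the other rows, the two data sets are independent and identically distributed. Symmetry and Jensen's inequality therefore give

$$\mathbb P(\mathcal B_i)^2\le\mathbb P(\mathcal B_i\cap\mathcal B_i')\le2N^{-18}.$$

A union bound over the lines shows that $t_*=\infty$ with the stated probability.

*Step 5: the limit.* The decay of the speed gives (3.2), the final assertion of the lemma, and $\mathcal V_g(X^*)=0$. Since $H_1(t)\to\mathcal A^{-1}(\mathcal T\mathcal RZ-S_g(M))$, (3.9) gives (3.4).

Let $x,y$ be unit vectors with $P_{X^*}x=0$ and $Q_{X^*}y=0$. The vector $x-x^\flat$ has at most $\log N/q$ nonzero coordinates, so

$$\|Px^\flat\|\le\|Px\|+\sqrt{\alpha\log N/q}=o(1).$$

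Thus $(x^\flat)^\top S_g(M)y^\flat=o(1)\gamma$. Passing to the limit in (3.10) and using Lemma 2.3(ii) and (iii), we obtain $|x^\top Y(X^*)y|\le(1/7+o(1))\gamma$. This proves (3.3). □

### 3.2 Global optimality

For $\tau\in(0,\infty]$, define

$$\varphi_\tau(x)=\int_0^x(1-s/\tau)_+\,ds,\quad\Phi_\tau(X)=\sum_i\varphi_\tau(\sigma_i(X)),\quad S_\tau(X)=U_X(I-\Sigma_X/\tau)_+V_X^\top.$$

For finite $\tau$, the function $\Phi_\tau$ is the nuclear norm minus its Moreau envelope, and the gradient of that envelope is $(1/\tau)$-Lipschitz. The subgradient inequality for the nuclear norm therefore gives, for all $X,J$ and $\tau\in(0,\infty]$,

$$\Phi_\tau(X+J)\ge\Phi_\tau(X)+\langle S_\tau(X),J\rangle+\|\mathcal T_X^\perp J\|_*-\frac{\|J\|_F^2}{2\tau}. \tag{3.12}$$

The observations cannot control the last term when $J$ has large lines. The next lemma replaces $J$ by a matrix whose lines are small.

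**Lemma 3.2** *There is an absolute constant $C_2$ with the following property. Suppose that the lines of $P_X$ and $Q_X$ have norm at most $\sqrt\beta$, and let $0<\tau<\infty$. For every $H$ there are diagonal matrices $\Theta_1,\Theta_2$ with diagonal entries in $(0,1]$ such that $\widetilde H=\Theta_1H\Theta_2$ satisfies*

$$\|\widetilde H\|_{rc}\le\sqrt\beta\,\tau,\qquad k\beta\tau^2\le2\|\widetilde H\|_F^2,$$

$$\Phi_\tau(X+H)\ge\Phi_\tau(X)+\langle S_\tau(X),\widetilde H\rangle+\|\mathcal T_X^\perp\widetilde H\|_*-\frac{C_2}\tau\|\widetilde H\|_F^2, \tag{3.13}$$

*where $k$ is the total number of diagonal entries smaller than one.*

*Proof* By scaling, let $\tau=1$. Minimize

$$\sum_{i,j}a_ib_jH_{ij}^2-\beta\sum_i\log a_i-\beta\sum_j\log b_j$$

over $(0,1]^N$. The minimum is attained, because the function tends to infinity when a coordinate tends to zero. Put $\Theta_1=\mathrm{Diag}(\sqrt{a_i})$ and $\Theta_2=\mathrm{Diag}(\sqrt{b_j})$. The optimality conditions say that each line of $\widetilde H$ has squared norm at most $\beta$, with equality if its weight is below one. This proves the first two claims. With $\delta=\|\widetilde H\|_F$ and $E_l=I-\Theta_l$, it also gives

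$$\beta\,\mathrm{tr}E_l\le\delta^2,\qquad\|E_1P_X\|_F\le\delta,\qquad\|Q_XE_2\|_F\le\delta. \tag{3.14}$$

Split the SVD as $X=X_b+X_s$, where $X_b$ contains the singular values greater than one. Let $R=\Theta_1X_b\Theta_2$. It has the same rank as $X_b$, and by (3.14),

$$\|P_R-P_{X_b}\|_F\le\sqrt2\,\delta,\qquad\|Q_R-Q_{X_b}\|_F\le\sqrt2\,\delta. \tag{3.15}$$

We claim that $\|S_1(R)\|_F\le2\delta$. Take a compact SVD $\Theta_1X_b=U'\Sigma'V'^\top$. Its singular values dominate those of $\Theta_1U_{X_b}$, so Mirsky's inequality [3] gives $\|I-\min\{\Sigma',I\}\|_F\le\delta$. The singular values of $R$ dominate those of $\min\{\Sigma',I\}V'^\top\Theta_2$, and these are within Euclidean distance $\delta$ of the diagonal of $\min\{\Sigma',I\}$. The claim follows. Since $\varphi_1(x)=\frac12-\frac12(1-x)_+^2$, it implies $\Phi_1(R)\ge\Phi_1(X_b)-2\delta^2$.

Write

$$\Theta_1(X+H)\Theta_2=R+J,\qquad J=X_s+J_1,\qquad J_1=\widetilde H+\Theta_1X_s\Theta_2-X_s.$$

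Then $\|J_1\|_F\le3\delta$. Let $W$ be the polar factor of $\mathcal T_X^\perp\widetilde H$ given by its compact SVD, and let $\Lambda=U_{X_s}V_{X_s}^\top+W$. Then $\|\Lambda\|\le1$. By (3.15), the matrices $P_R\Lambda$, $\Lambda Q_R$, $P_RJ$ and $JQ_R$ have Frobenius norm $O(\delta)$. Therefore

$$\|\mathcal T_R^\perp J\|_*\ge\langle\Lambda,\mathcal T_R^\perp J\rangle\ge\langle\Lambda,J\rangle-O(\delta^2),\qquad|\langle S_1(R),J\rangle|=O(\delta^2).$$

Multiplication by contractions does not increase singular values. Applying (3.12) at $R$, we get

$$\begin{aligned}\Phi_1(X+H)&\ge\Phi_1(R+J)\ge\Phi_1(X_b)+\langle\Lambda,J\rangle-\tfrac12\|J\|_F^2-O(\delta^2)\\&\ge\Phi_1(X)+\langle S_1(X)+W,J_1\rangle-O(\delta^2).\end{aligned}$$

The last line uses $\Phi_1(X_s)=\|X_s\|_*-\frac12\|X_s\|_F^2$ and $\Lambda-X_s=S_1(X)+W$.

Finally, $J_1-\widetilde H=-E_1X_s-X_sE_2+E_1X_sE_2$. The first two terms are orthogonal to $W$, and their inner products with $S_1(X)$ are at most $\delta^2$ in absolute value by (3.14). The third has nuclear norm at most $\delta^2$. This proves (3.13). □

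**Theorem 3.3** *Let Assumption 2.1 hold and let $g$ be a fixed admissible penalty. With probability $1-O(N^{-3})$, problem (2.2) has a unique global minimizer $X^*$. It has rank $r$, satisfies (3.4), and*

$$\|X^*-M\|\lesssim\gamma,\qquad\|X^*-M\|_F\lesssim\sqrt r\,\gamma,\qquad\|X^*-M\|_{rc}\lesssim\sqrt\alpha\,\gamma.$$

*In particular, this holds for problem (1.1) with any fixed $p\in[0,1]$ and $\lambda$ given by (2.3). In that case*

$$\|X^*-X^{\rm or}\|_F\lesssim\sqrt r\,\gamma\,(\tau_0/\sigma_r)^{1-p}. \tag{3.16}$$

*Proof* Work on the events of Lemmas 2.6 and 3.1, with $\theta=1/(4C_2+8)$. The point $X^*$ of Lemma 3.1 satisfies all the stated estimates. It remains to prove that $G(X^*+H)>G(X^*)$ for every $H\ne0$.

*Step 1: decomposition of the penalty.* Since $g'$ is nonnegative, nonincreasing and convex, there is a positive measure $\pi_0$ on $(0,\infty]$ such that

$$g(x)=g(0+)+\int\varphi_\tau(x)\,d\pi_0(\tau)\qquad(x>0).$$

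For $\tau<\tau_0$, replace $\varphi_\tau$ by $(\tau/\tau_0)\varphi_{\tau_0}$, and replace the jump at zero by $(2g(0+)/\tau_0)\varphi_{\tau_0}$. Each replacement is a minorant that is exact at $0$ and on $[\tau_0,\infty)$. We obtain a measure $\pi$ on $[\tau_0,\infty]$ with

$$g\ge\int\varphi_\tau\,d\pi(\tau),\qquad\text{with equality on }\{0\}\cup[\tau_0,\infty).$$

Evaluating at $\tau_0$ shows that the total mass $\bar\gamma$ of $\pi$ lies in $[\gamma,2\gamma]$. The nonzero singular values of $X^*$ exceed $\tau_0$, so $\int S_\tau(X^*)\,d\pi=S_g(X^*)$.

*Step 2: decomposition of the residual.* Suppose that $S=P_{X^*}SQ_{X^*}$ and $\|S\|\le1$. By Lemma 2.6(i) and the Hahn–Banach theorem, there is $W=\mathcal T_{X^*}^\perp W$ with $\|W\|\le\theta$ such that $S+W$ is orthogonal to $\ker\mathcal P_\Omega$. That is, $S+W$ is supported on $\Omega$.

Choose such a $W$ for each of the $r$ matrices $U_{X^*}\mathrm{Diag}(0_l,I_{r-l})V_{X^*}^\top$, $0\le l<r$. Each $S_\tau(X^*)$ is a nonnegative combination of these matrices, of total weight at most one. Let $W_\tau$ be the same combination of the chosen matrices $W$, and define

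$$Y_\tau=S_\tau(X^*)+W_\tau+\frac1{\bar\gamma}\Big(Y(X^*)-\int(S_s(X^*)+W_s)\,d\pi(s)\Big).$$

Then $Y_\tau$ is supported on $\Omega$ and $\int Y_\tau\,d\pi=Y(X^*)$. By (3.3),

$$\mathcal T_{X^*}Y_\tau=S_\tau(X^*),\qquad\|\mathcal T_{X^*}^\perp Y_\tau\|\le\tfrac14+2\theta\le\tfrac12,\qquad\|Y_\tau\|\le1.$$

Expanding the quadratic term of $G$ and using $\bar\gamma\le2\gamma$, we find that $G(X^*+H)-G(X^*)\ge\int b_\tau\,d\pi$, where

$$b_\tau=\Phi_\tau(X^*+H)-\Phi_\tau(X^*)-\langle Y_\tau,H\rangle+\frac{\|H\|_\Omega^2}{4\gamma}.$$

*Step 3: each $b_\tau$ is positive.* For finite $\tau$, apply Lemma 3.2 at $X^*$ and put $e=\|\mathcal T_{X^*}^\perp\widetilde H\|_*$. The matrix $H-\widetilde H$ is supported on $k$ lines, and its entries are no larger in absolute value than those of $H$. Each line of $Y_\tau$ has norm at most one. Hence

$$|\langle Y_\tau,H-\widetilde H\rangle|\le\sqrt{kq}\,\|H\|_\Omega\le\frac{\|\widetilde H\|_F^2+C_1\log N\,\|H\|_\Omega^2}\tau.$$

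Also $\langle Y_\tau,\widetilde H\rangle\le\langle S_\tau(X^*),\widetilde H\rangle+e/2$. Since $\|\widetilde H\|_\Omega\le\|H\|_\Omega$, Lemma 2.6(ii) gives

$$\|\widetilde H\|_F^2\le\theta\tau e+C_1\|H\|_\Omega^2. \tag{3.17}$$

Combining these bounds with (3.13) and $\tau\ge C_0\gamma\log N$, we obtain

$$b_\tau\ge\frac e4+\Big(\frac1{4\gamma}-\frac{C_1(C_2+1+\log N)}\tau\Big)\|H\|_\Omega^2\ge\frac e4+\frac{\|H\|_\Omega^2}{8\gamma}.$$

The right side is positive by (3.17), because $\widetilde H\ne0$. For $\tau=\infty$, the same lower bound follows from (3.12) with $\widetilde H=H$. It is positive by Lemma 2.6(ii) at any sufficiently large scale. The proof is complete. □

**Remark 3.4** *Given a pattern $\Omega$ satisfying Lemma 2.3(i), the mean squared error of $X^{\rm or}$ is $\varsigma^2q^{-1}\mathrm{tr}\,\mathcal A^{-1}$, which has order $r\nu^2$. Take $\varsigma>0$ and $\gamma=C_0\nu$, so that (2.1) becomes (1.2) in the square case. Then the error bound for $X^*$ has the oracle order. For fixed $p<1$, (3.16) shows that $X^*-X^{\rm or}$ is negligible on this scale when $\sigma_r/(\omega\nu)\to\infty$. For $p=1$, in contrast, (3.4) shows that $\|X^*-X^{\rm or}\|_F$ remains of order $\sqrt r\gamma$.*

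## 4 Singular value half thresholding algorithm for problem (1.1)

### 4.1 Scheme of the algorithm

Let $0<p\le1/2$, let $\lambda$ be given by (2.3), and put $h=q/L$. Steps 1 and 2 below are the iteration of [18], with equal components in the smoothing vector.

**Algorithm 1** SVHT started from the nuclear norm solution

– **Initialize:** Choose $L>0$ and positive numbers $\epsilon_k$. Let $X^0$ minimize $\frac12\|\mathcal P_\Omega(X-M-Z)\|_F^2+q\gamma\|X\|_*$, and set $k=0$.

– **Step 1.** Compute an SVD $X^k+hY(X^k)=\sum_ib_iu_iv_i^\top$ with $b_1\ge\dots\ge b_n$, and the weights

$$w_i=\frac{2\lambda p}L\big(\sigma_i^{1/2}(X^k)+\epsilon_k\big)^{2p-1}.$$

– **Step 2.** Set $X^{k+1}=\sum_ix_iu_iv_i^\top$, where $x_i$ minimizes $\frac12(x-b_i)^2+w_i\sqrt x$ over $x\ge0$. Increase $k$ by one and return to Step 1.

The scalar problems are solved by half thresholding [22]. We only need the following facts. If $b_i<\frac32w_i^{2/3}$, then $x_i=0$. If $b_i>\frac32w_i^{2/3}$, then

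$$x_i\ge\tfrac23b_i,\qquad x_i=b_i-\frac{w_i}{2\sqrt{x_i}}. \tag{4.1}$$

### 4.2 Convergence analysis

**Theorem 4.1** *Let Assumption 2.1 hold, let $p\in(0,1/2]$, and let $\lambda$ be given by (2.3). Suppose that*

$$L\ge C_0q\sqrt m,\qquad0<\epsilon_k\le p^2h\sqrt{\tau_0}\,e^{-kh/8}.$$

*With probability $1-O(N^{-3})$, every iterate of Algorithm 1 has rank $r$ and*

$$\|X^k-X^*\|_F\lesssim\sqrt r\,\gamma\,e^{-kh/8},$$

*where $X^*$ is the unique global minimizer of (1.1).*

*Proof* Let $g(x)=\lambda x^p/q$. Apply Lemma 3.1 and Theorem 3.3 both to $g$ and to the penalty $\gamma x$. Let $X(t)$ be the flow for $g$, and put $\widehat X^k=X(t_0+kh)$. By (3.2), it suffices to prove by induction that $X^k$ has rank $r$ and

$$d_k:=\|X^k-\widehat X^k\|_F\le\sqrt\alpha\,\gamma\,e^{-kh/8}. \tag{4.2}$$

The two flows agree up to time $t_0$, and the flow for $\gamma x$ converges to $X^0$. So $X^0$ has rank $r$ and $d_0\lesssim\sqrt r\gamma/N$, which gives the case $k=0$.

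Assume the claim for $k$. Then $X^k\in\mathcal N_{K+1}$. By Lemma 2.4(iii),

$$\|Y(X^k)\|\le K\gamma+\tfrac54d_k/\sqrt q\le(K+1)\gamma.$$

In particular, $|b_i-\sigma_i(X^k)|\lesssim h\gamma$ for all $i$.

For $i>r$, the bound $\epsilon_k\le p^2\sqrt{\tau_0}$ gives

$$w_i\ge2p^{4p-1}h\gamma\sqrt{\tau_0}\ge\tfrac12h\gamma\sqrt{\tau_0}.$$

Since $h\gamma/\tau_0=o(1)$, the value $b_i$ is below the threshold, and $x_i=0$. For $i\le r$, we have $w_i\le2h\gamma\,\sigma_i^{1/2}(X^k)$. Thus $b_i$ is above the threshold, and (4.1) gives $0\le b_i-x_i\le2h\gamma$. Hence $X^{k+1}$ has rank $r$, and $D=X^{k+1}-X^k$ satisfies $\|D\|\lesssim h\gamma$.

For $i\le r$, (4.1) can be written as

$$b_i-x_i=hg'(x_i)\Big(\frac{\sigma_i^{1/2}(X^k)+\epsilon_k}{\sqrt{x_i}}\Big)^{2p-1}.$$

By Mirsky's inequality, this means that

$$\mathcal T_{X^{k+1}}(D-hY(X^k))=-hS_g(X^{k+1})+hE,\qquad\|E\|_F\lesssim\frac\gamma{\sigma_r}\|D\|_F+\gamma\epsilon_k\sqrt{\frac r{\sigma_r}}.$$

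By (2.5), $\|\mathcal T_{X^{k+1}}^\perp D\|_F\lesssim h\gamma\|D\|_F/\sigma_r$. Use (2.6) to pass from $X^{k+1}$ to $X^k$, and absorb the small multiple of $\|D\|_F$. This gives

$$\|D-h\mathcal V_g(X^k)\|_F\lesssim h^2\|\mathcal V_g(X^k)\|_F+h\gamma\epsilon_k\sqrt{r/\sigma_r}\lesssim h^2\sqrt r\,\gamma\,e^{-kh/8},$$

where the last step uses (2.7), (3.2) and (4.2). By (2.7) and (3.2), the same bound holds for $\|\widehat X^{k+1}-\widehat X^k-h\mathcal V_g(\widehat X^k)\|_F$.

Applying (2.7) to $X^k$ and $\widehat X^k$, and using $(1-h+4h^2)^{1/2}\le1-h/4$, we obtain

$$d_{k+1}\le(1-h/4)\,d_k+O(h^2\sqrt r\,\gamma\,e^{-kh/8}).$$

Since $h\sqrt r\le\sqrt\alpha/C_0$, this proves (4.2) for $k+1$. □

For $L=C_0q\sqrt m$, Theorem 4.1 gives $\|X^k-X^*\|_F\le\varepsilon\sqrt r\gamma$ after $O(\sqrt m\log(2/\varepsilon))$ iterations, where the constant now includes $C_0$.

## 5 Conclusion

Under Assumption 2.1 and the choice (2.3) of $\lambda$, we proved that with high probability the ℓ_p regularized completion problem has a unique global minimizer, and that this minimizer has the correct rank. For $p<1$ and the smallest admissible $\gamma$, it agrees with the oracle estimator to leading order at high signal-to-noise ratio. For $0<p\le1/2$, it is computed by solving one convex problem and then running SVHT with the parameters of Theorem 4.1. None of the conditions involves the condition number of $M$.

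The results have three main limitations. The noise is Gaussian. The sample size exceeds the lower bound by up to a logarithmic factor when $\mu r<\log n$. Finally, $\sigma_r$ must exceed the noise level $\nu$ by the factor $\omega$, and we do not know whether a constant factor suffices at the same sample size.

## References

1. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc., 6, 170-176 (1955)
2. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 44(4), 2479-2506 (2016)
3. Bhatia, R.: Matrix Analysis. New York: Springer, 1997
4. Burstein, W., Iosevich, A., Krause, B.: Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568 (2026)
5. Candès, E., Plan, Y.: Matrix completion with noise. Proc. IEEE, 98(6), 925-936 (2010)
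6. Candès, E., Tao, T.: The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inform. Theory, 56(5), 2053-2080 (2010)
7. Chen, Y., Chi, Y., Fan, J., Ma, C., Yan, Y.: Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. SIAM J. Optim., 30(4), 3098-3121 (2020)
8. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Innovations in Theoretical Computer Science (ITCS), 181-190 (2015)
9. Fan, J., Xue, L., Zou, H.: Strong oracle optimality of folded concave penalized estimation. Ann. Statist., 42(3), 819-849 (2014)
10. Feige, U., Ofek, E.: Spectral techniques applied to sparse random graphs. Random Structures Algorithms, 27(2), 251-275 (2005)
11. Gui, H., Han, J., Gu, Q.: Towards faster rates and oracle property for low-rank matrix estimation. In: International Conference on Machine Learning (ICML) (2016)
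12. Hariri, E.: Optimal matrix completion. arXiv:2611.40571 (2026)
13. Haviv, I., Regev, O.: The restricted isometry property of subsampled Fourier matrices. In: ACM-SIAM Symposium on Discrete Algorithms (SODA), 288-297 (2016)
14. Koltchinskii, V., Lounici, K., Tsybakov, A.: Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Ann. Statist., 39(5), 2302-2329 (2011)
15. Lu, Z., Zhang, Y., Lu, J.: ℓ_p regularized low-rank approximation via iterative reweighted singular value minimization. Comput. Optim. Appl., 68, 619-642 (2017)
16. Malek-Mohammadi, M., Babaie-Zadeh, M., Skoglund, M.: Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices. arXiv:1407.3716 (2014)
17. Negahban, S., Wainwright, M.J.: Restricted strong convexity and weighted matrix completion: optimal bounds with noise. J. Mach. Learn. Res., 13, 1665-1697 (2012)
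18. Peng, D., Zhang, X., Yi, S.: Singular value half thresholding algorithm for ℓ_p regularized matrix optimization problems. Preprint (2022)
19. Pisier, G.: Grothendieck's theorem, past and present. Bull. Amer. Math. Soc., 49(2), 237-323 (2012)
20. Rohde, A., Tsybakov, A.: Estimation of high-dimensional low-rank matrices. Ann. Statist., 39, 887-930 (2011)
21. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 12(4), 389-434 (2012)
22. Xu, Z., Chang, X., Xu, F., Zhang, H.: $\ell_{1/2}$ regularization: a thresholding representation theory and a fast solver. IEEE Trans. Neural Netw. Learn. Syst., 23(7), 1013-1027 (2012)
23. Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., Zhou, B.: Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894 (2026)
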